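# On stable motion as a prior for nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a Brownian motion prior, the posterior in univariate regression concentrates on thin $L^p$-annuli around its mean, with radii of the same order for all finite $p$. We ask what remains of this for a symmetric $\alpha$-stable prior, $1\le\alpha<2$. Annuli with a radius of the minimax order turn out to exist if and only if $p<2\alpha+5$. For larger $p$, both the posterior and its mean are dominated by spurious spikes, however smooth the true function is. We find the exact exponent of the rate for every $p\in[1,\infty]$.

## 1 Introduction

Suppose that a function $\theta_0$ on $[0,1]$ is observed through

$$X_i=\theta_0(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$

with independent $N(0,\sigma^2)$ errors. Given a prior $\Pi$, we write $\theta$ for a draw from the posterior and $\hat\theta$ for the posterior mean. To avoid boundary effects we fix $0<a<b<1$, and let $\|\cdot\|_p$ be the $L^p$-norm relative to the uniform distribution on the design points in $[a,b]$.

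For the Brownian motion prior, Van Zanten (2010) described where the posterior puts its mass. For every even $p$, the $L^p[a,b]$-norm of $n^{1/4}(\theta-\hat\theta)$ converges to a positive constant. The posterior therefore lives on a thin annulus, and the order of the radius does not depend on $p$. He also showed that the uniform norm is of strictly larger order.

Brownian motion is the case $\alpha=2$ of the symmetric $\alpha$-stable motions. The other members of the family have jumps, and are used as priors when edges should be preserved. See Markkanen et al. (2019) for the Cauchy case, and Unser and Tafti (2014). In this paper we ask for which $p$ the annuli survive when $1\le\alpha<2$. We assume that $\theta_0$ is Hölder continuous of order $1/\alpha$, the index of self-similarity of the prior. The minimax rate is then $n^{-1/(2+\alpha)}$ for all $p<\infty$, with an extra logarithmic factor for $p=\infty$ (Stone (1982)).

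The answer involves the critical exponent

$$p^*=2\alpha+5.$$

For $p<p^*$ we prove that the posterior contracts at the minimax rate, without logarithmic loss. Moreover, $\|\theta-\hat\theta\|_p/\rho_n\to1$ for deterministic radii $\rho_n\asymp n^{-1/(2+\alpha)}$. For $p\ge p^*$, every $L^p$-ball with a radius of that order has vanishing posterior mass, wherever it is centered. For all $p\in[1,\infty]$ we show that each of

$$\|\theta-\theta_0\|_p,\qquad\|\theta-\hat\theta\|_p,\qquad\|\hat\theta-\theta_0\|_p$$

equals $n^{-\gamma(p)+o_P(1)}$, where

$$\gamma(p)=\frac1{2+\alpha}\Big(1-\frac{\alpha}{2\alpha+3}\Big(1-\frac{p^*}{p}\Big)_+\Big).\tag{1.1}$$

For the Cauchy prior the exponent is $1/3$ up to $p=7$, and then decreases to $4/15$. The loss occurs at every $\theta_0$ in the class, including $\theta_0=0$.

We know of no earlier rates in these norms for stable process priors. Sullivan (2017) and Chada et al. (2019) study well-posedness and discretization of posteriors for stable priors. For many other priors the uniform norm costs at most a logarithm, see Castillo (2014) and Yang et al. (2017). Heavy tails alone do not change this, as the series priors of Agapiou and Castillo (2024) show. Castillo and Ročková (2021) found a polynomial loss for certain sieve priors, caused by bias at particular functions. The loss found here has a different cause.

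The mechanism is as follows. Choose units in which the posterior error and its correlation length are of order one. The prior jumps to a large height $x$ at rate $x^{-\alpha}$. The likelihood tolerates this if the path returns to a bounded set within time $x^{-2}$, which has probability $x^{-2}x^{-1-\alpha}$. So spikes of height $x$ should occur at rate $x^{-2\alpha-3}$, and fill a fraction $x^{-p^*}$ of the time.

This count has a known counterpart without noise. The ground state of $(-\Delta)^{\alpha/2}+x^2$ decays like $|x|^{-3-\alpha}$ (Kaleta and Kulczycki (2010)), and its square is the marginal density of a Gibbs measure studied by Kaleta and Lőrinczi (2012). Our posterior is a discrete version of that measure in a white noise field. The field has to be controlled locally, and it is the source of the spikes in the posterior mean. For the upper bounds we apply the testing method of Ghosal et al. (2000) on short intervals, using the Markov property. For the annulus we combine the splitting technique of Nummelin (1978) with an exchange between two copies, as in Van den Berg (1993).

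Section 2 introduces the priors and their bridges. In Section 3 we compare the posterior with the prior on short intervals. The asymptotic results are in Section 4, the main ones being Theorems 4.7, 4.8 and 4.10.

## 2 Stable priors

### 2.1 Definition of the priors

Fix $1\le\alpha<2$ and let $S$ be the Lévy process with $\mathbb Ee^{iuS(t)}=e^{-t|u|^\alpha}$. Its Lévy measure is a multiple of $|y|^{-1-\alpha}dy$. The density $p_t$ of $S(t)$ satisfies the classical two-sided bound

$$p_t(y)\asymp\frac{t}{(t^{1/\alpha}+|y|)^{1+\alpha}},\qquad t>0,\ y\in\mathbb R,\tag{2.1}$$

see Blumenthal and Getoor (1960). The prior $\Pi$ is the law of $\xi+\tau S$, where $\tau>0$ and $\xi$ is an arbitrary random variable independent of $S$. For $\alpha=1$ its restriction to the design is a Cauchy difference prior.

Throughout we assume that

$$|\theta_0(s)-\theta_0(t)|\le L|s-t|^{1/\alpha},\qquad s,t\in[0,1].$$

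The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\alpha,\sigma,\tau,L,a,b$ and on parameters that have been fixed, but not on $n$, which is always taken sufficiently large.

### 2.2 Change of scale

Put $\delta=1/\lceil n^{2/(2+\alpha)}\rceil$ and $T=n\delta$, so that

$$\sqrt\delta\asymp n^{-1/(2+\alpha)},\qquad T\asymp n^{\alpha/(2+\alpha)}.$$

We work with the rescaled error

$$Z(s)=\frac{\theta(s/T)-\theta_0(s/T)}{\sigma\sqrt\delta},\qquad s=\delta,2\delta,\dots,T.$$

From now on all times are points of this grid, which contains the integers in $[1,T]$. An interval stands for the grid points in it. The *measure* of a set of grid points is $\delta$ times its cardinality.

Under the prior, $Z=U-f$. Here $U$ is a symmetric stable motion whose scale parameter tends to $\tau/\sigma$, and $f$ is deterministic with $|f(s)-f(t)|\le C|s-t|^{1/\alpha}$. Hence $Z$ has independent increments. By (2.1), the density $q_{s,t}$ of $Z(t)-Z(s)$ satisfies

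$$q_{s,t}(y)\asymp\frac{t-s}{((t-s)^{1/\alpha}+|y|)^{1+\alpha}}.\tag{2.2}$$

Lévy's maximal inequality for $U$ gives

$$\Pi\Big(\max_{s\le r\le t}|Z(r)-Z(s)|>x\Big)\le C(t-s)x^{-\alpha}.\tag{2.3}$$

### 2.3 Bridges of the priors

By the *free chain* we mean the process that has the prior increments of $Z$ and runs, forward or backward, from a given value at a given time. For an interval $[s,t]$, the *bridge* $Q_{y,z}$ is the prior law of $Z$ on $[s,t]$ given $Z(s)=y$ and $Z(t)=z$.

**Lemma 2.1.**

(i) *Fix $k$. Let $t-s\le k$, $R\ge1$, $|y|,|z|\le R$ and $s\le r\le t-1/10$. On $[s,r]$, the law $Q_{y,z}$ is at most $CR^3$ times the law of the free chain from $y$. The same holds with time reversed.*

(ii) *Under $Q_{y,z}$, the second moment of $Z(r)$ is at most $C(y^2+z^2+(t-s)^{2/\alpha})$ for every $r\in[s,t]$, and its mean is an affine function of $(y,z)$.*

*Proof.* The density in (i) is $q_{r,t}(z-Z(r))/q_{s,t}(z-y)$, which is at most $CR^{1+\alpha}$ by (2.2).

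For (ii), let $\ell=|y|+|z|+(t-s)^{1/\alpha}$. By (2.2), the density of $Z(r)$ at a point $v$ with $|v|\ge2\ell$ is at most $C\ell^{1+2\alpha}|v|^{-2-2\alpha}$. This gives the moment bound. The increments of $U$ are exchangeable under the bridge, so the mean of $U$ interpolates its end values linearly. □

## 3 The posterior on short intervals

### 3.1 Statistical setting

Let $\mathbb P$ be the joint law of the data, generated under $\theta_0$, and a draw from the posterior. An event has $\mathbb P$-probability tending to zero exactly if its posterior probability tends to zero in probability.

For a set $I$ of grid points write $\langle g,h\rangle_I=\delta\sum_{s\in I}g(s)h(s)$, with norm $\|\cdot\|_I$. We omit $I$ if it is the whole grid. The rescaled noise $w(i\delta)=\varepsilon_i/(\sigma\sqrt\delta)$ is a standard Gaussian vector for this inner product. The observations in $I$ contribute the likelihood ratio

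$$\Lambda_I(Z)=\exp\big(\langle Z,w\rangle_I-\tfrac12\|Z\|_I^2\big).$$

For a fixed path $Z$ we have $\mathbb E\Lambda_I(Z)=1$ and $\mathbb E\Lambda_I(Z)^2=\exp\|Z\|_I^2$.

We write $\hat Z=\hat Z_w$ for the posterior mean of $Z$. It is finite because the likelihood has Gaussian decay. The norm $\|Z\|_p$ refers to the uniform distribution on the grid points in $[aT,bT]$, so that $\|\theta-\theta_0\|_p=\sigma\sqrt\delta\,\|Z\|_p$.

### 3.2 Comparison of the posterior with the prior

Let $1\le s<t\le T$ be integers and $I=(s,t)$. By the Markov property, the posterior law of $Z$ on $I$, given $Z(s)=y$, $Z(t)=z$ and the rest of the path, is

$$\frac{\Lambda_I\,dQ_{y,z}}{D_I(y,z)},\qquad D_I(y,z)=\int\Lambda_I\,dQ_{y,z}.\tag{3.1}$$

The posterior law of $(Z(s),Z(t))$ is proportional to $D_I\,d\nu$, where $\nu$ is its posterior law based on the observations outside $I$.

Let $E_R=\{|Z(s)|\le R,\ |Z(t)|\le R\}$. Let $\nu_R$ be $\nu$ conditioned on $[-R,R]^2$, and put $Q=\int Q_{y,z}\,d\nu_R$. For every set $A$ of paths on $[s,t]$, possibly depending on $w$, we have

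$$\mathbb P(E_R,\ Z\in A\mid w)\le\frac{\int_A\Lambda_I\,dQ}{\int\Lambda_I\,dQ}.\tag{3.2}$$

The measures $\nu_R$ and $Q$ are independent of the noise in $I$. So $Q$ can be treated as a prior for the observations in $I$.

We call a quantity *negligible* if it is $O(R^{-l})$ as $R\to\infty$ for every $l$, uniformly in $n$ and in the position of the interval.

**Theorem 3.1.** *Fix $k$ and let $t-s\le k$. For every deterministic set $A$ of paths,*

$$\mathbb P(E_R,\ Z\in A)\le R^{11}\sup_{|y|,|z|\le R}Q_{y,z}\big(Z\in A,\ \|Z\|_I^2\le R\big)+e(R),$$

*where $e(R)$ is negligible and does not depend on $A$. Moreover, $\mathbb P(E_R,\ \Lambda_I(Z)>e^{2R})$ is negligible.*

*Proof.* By Lemma 3.2 below, the denominator in (3.2) is at least $R^{-11}$ outside an event of negligible probability.

We first show that $\mathbb P(E_R,\ \|Z\|_I^2>R)$ is negligible. Let $\mathcal V$ and $\mathcal S$ be as in Lemma 3.3. Write $P_V$ for the orthogonal projection on $V$, and put

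$$\mathcal N=\{w:\|P_Vw\|_I<\sqrt R/4\text{ for all }V\in\mathcal V\}.$$

The chi-square tail bound and a union bound give $\mathbb P(w\notin\mathcal N)\le e^{-cR}$ for large $R$. If $Z\in\mathcal S$ and $\|Z\|_I^2>R$, then $\|P_VZ\|_I\ge\sqrt R/2$ for some $V\in\mathcal V$. For such a fixed path,

$$\mathbb E\big[\Lambda_I(Z)1_{\mathcal N}(w)\big]=\mathbb P(w+Z\in\mathcal N)\le\mathbb P(w\notin\mathcal N)\le e^{-cR}.$$

By (3.2) and Fubini's theorem, $\mathbb P(E_R,\ \|Z\|_I^2>R)$ is at most $R^{11}(e^{-cR}+\mathbb EQ(\mathcal S^c))$ plus a negligible term. Hence it is negligible.

We may therefore restrict to paths with $\|Z\|_I^2\le R$. The first assertion follows from (3.2) and $\mathbb E\Lambda_I=1$. The second follows in the same way, because $\mathbb E[\Lambda_I1\{\Lambda_I>e^{2R}\}]\le e^{-2R}\mathbb E\Lambda_I^2\le e^{-R}$ for such paths. □

**Lemma 3.2.** *The probability that $\int\Lambda_I\,dQ<R^{-11}$ is negligible.*

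*Proof.* Let $u=\delta\lceil R^{-2}/\delta\rceil$, which is at most $1/3$ for large $R$ and $n$. Put $B=\{|Z(s+u)|\le1,\ |Z(t-u)|\le1\}$. By (2.2),

$$Q(B)\ge c(uR^{-1-\alpha})^2\ge cR^{-10}.$$

Apply Lemma 2.1(ii) to the three bridges between the times $s,s+u,t-u,t$. The interiors of the outer two intervals have measure $u-\delta<R^{-2}$. So the mean of $\|Z\|_I^2$ under $Q(\cdot\mid B)$ is at most $C$.

With $\bar Z$ the mean path under $Q(\cdot\mid B)$, Jensen's inequality gives

$$\int\Lambda_I\,dQ\ge cR^{-10}\exp\langle\bar Z,w\rangle_I.$$

Given the noise outside $I$, the exponent is centered Gaussian with variance at most $C$. The probability in question is thus at most $\exp(-c\log^2R)$ for large $R$. □

**Lemma 3.3.** *There is a deterministic family $\mathcal V$ of at most $e^{C\sqrt R}$ linear spaces of functions on $I$, each of dimension at most $CR^{1/4}$, with the following property. If $\mathcal S$ is the set of paths within $\|\cdot\|_I$-distance $CR^{1/4}$ of some $V\in\mathcal V$, then $\sup_{|y|,|z|\le R}Q_{y,z}(\mathcal S^c)$ is negligible.*

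*Proof.* Let $N=\lceil R^{1/4}\rceil$. On an interval of length at most $k$, split the increments of $U$ into the jumps larger than $1$ in absolute value and the remainder. The remainder is a martingale with exponential moments. Outside an event of probability $Ce^{-cN}$, it stays in $[-N,N]$, and there are at most $N$ large jumps, each of size at most $e^N$.

Now apply Lemma 2.1(i) to the two halves of $I$. Outside a set of $Q_{y,z}$-probability $CR^3e^{-cN}$, the path is uniformly within $CN$ of a function

$$h_0+\sum_{l=1}^{2N}d_l1_{[r_l,t)},\qquad|d_l|\le e^N,$$

with $h_0$ constant on each half.

Move each $r_l$ to the left, onto the subgrid that starts at $s$ and has mesh $\delta\lceil e^{-2N}/\delta\rceil$. Each indicator changes on a set of measure less than $e^{-2N}$, so each term changes by at most $1$ in norm. The resulting functions lie in at most $(ke^{2N}+1)^{2N}$ spaces of dimension at most $2N+2$. □

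## 4 Asymptotic results

### 4.1 Tails of the posterior

The value of $Z$ at one point and its maximum over a unit interval obey different tail bounds.

**Theorem 4.1.** *Fix $\eta\in(0,1)$. For $r\in[aT,bT]$ and $x\ge1$,*

$$\mathbb P(|Z(r)|>x)\le Cx^{-p^*+\eta},\qquad\mathbb P\Big(\max_{[r,r+1]}|Z|>x\Big)\le Cx^{-(2\alpha+3)+\eta}.$$

*Proof.* We may assume that $x$ is large. Put $R=x^{\eta/17}$, and fix $K=K(\eta)$ such that $R^{21-K}\le x^{-9}$. By Lemma 4.2, outside an event of probability $Cx^{-9}$ there are integers $s\in[r-K-2,r-2]$ and $t\in[r+3,r+K+3]$ for which $E_R$ holds. There are boundedly many such pairs. By Theorem 3.1 it suffices to estimate the two events under $Q_{y,z}$, with the added constraint $\|Z\|_I^2\le R$.

For the first event, write out the bridge density of the path on $[r-1,r+1]$. Bound the factors $q_{s,r-1}$ and $q_{r+1,t}$ by $C$, and the factor $1/q_{s,t}(z-y)$ by $CR^3$. What remains is Lebesgue measure for $Z(r)=v$, together with independent forward and backward free chains from $v$. Lemma 4.3 gives the bound

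$$CR^3\int_{|v|>x}\big(R^{3/2}|v|^{-3-\alpha}\big)^2dv\le CR^6x^{-p^*}.$$

For the second event, use Lemma 2.1(i) on $[s,r+2]$. By (2.3), the free chain from $y$ leaves $[-x,x]$ during this interval with probability at most $Cx^{-\alpha}$. Apply the Markov property and Lemma 4.3 at the first time in $[r,r+1]$ at which $|Z|>x$. This gives the bound

$$CR^3\cdot x^{-\alpha}\cdot R^{3/2}x^{-3-\alpha}\le CR^6x^{-2\alpha-3}.$$

Since $R^{11}R^6=x^\eta$, both claims follow. □

The first of the two lemmas used above shows that a time at which the path is moderate can always be found nearby.

**Lemma 4.2.** *Fix an integer $K\ge22$. Let $H_j(R)$ be the event that $|Z(i)|>R$ for $i=j+1,\dots,j+K$. Then $\mathbb P(H_j(R))\le CR^{21-K}$ for all $R\ge1$ and all integers $j\in[aT/2,(1+b)T/2]$.*

*Proof.* We start with the crude bound

$$\mathbb P(\max|Z|>R)\le e^{-R},\qquad R\ge n^2.\tag{4.1}$$

The likelihood is proportional to $\exp(-\|Z-w\|^2/2)$. We have $\Pi(\|Z\|\le n)\ge1/2$, because $\|Z\|^2\le n\sup|\theta-\theta_0|^2/\sigma^2$. So if $v\ge n$ and $\|w\|\le v$, the posterior probability of $\|Z\|>5v$ is at most $2e^{-6v^2}$. Now $\|w\|^2$ is $\chi^2_n$-distributed and $\max|Z|\le\sqrt n\|Z\|$. Taking $v=R/(5\sqrt n)$ proves (4.1).

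Next let $R$ be large and $R'=R^{3/2}$. Suppose that $H_j(R)$ occurs, but neither $H_{j-K}(R')$ nor $H_{j+K+1}(R')$ does. Then $E_{R'}$ holds for some integers $s\in[j-K+1,j]$ and $t\in[j+K+2,j+2K+1]$.

If in addition $\|Z\|_I^2\le R'<R^2/4$, the path must move by more than $R/2$ on each of the $K$ intervals $[i,i+1]$, $j<i\le j+K$. By Lemma 2.1(i) and (2.3), this has bridge probability at most $CR'^3R^{-K}$. Since $R'^{14}=R^{21}$, Theorem 3.1 yields

$$\mathbb P(H_j(R))\le CR^{21-K}+\mathbb P(H_{j-K}(R'))+\mathbb P(H_{j+K+1}(R')).$$

Iterate this along $R_l=R^{(3/2)^l}$ until $R_l\ge n^2$, and then use (4.1). This takes $O(\log\log n)$ steps, so all indices stay inside $[1,T]$. The total is at most $C\sum_l2^lR_l^{21-K}\le CR^{21-K}$. □

The second lemma gives the prior cost of a fast return from a large height.

**Lemma 4.3.** *Let $R\ge1$ and $|v|\ge6\sqrt R$. For the free chain started from $v$ at time $r$, the event $\|Z\|^2_{[r,r+1]}\le R$ has probability at most $CR^{3/2}|v|^{-3-\alpha}$. The same holds with time reversed.*

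*Proof.* If $\delta v^2>R$ the event is empty. Otherwise there is a multiple $u$ of $\delta$ in $[16R/v^2,17R/v^2]$, and $u<1/2$. On the event, $|Z(r_1)|\le|v|/2$ for at least half of the times $r_1\in(r,r+u]$. Likewise, $|Z(r_2)|\le2\sqrt R$ for at least half of the times $r_2\in(r+1/2,r+1]$.

Fix a pair $r_1,r_2$. By (2.2), the density of $Z(r_1)$ on $[-|v|/2,|v|/2]$ is at most $Cu|v|^{-1-\alpha}$. Given the independent increment $Z(r_2)-Z(r_1)$, the second inequality confines $Z(r_1)$ to an interval of length $4\sqrt R$. So both inequalities hold with probability at most $Cu|v|^{-1-\alpha}\sqrt R$. Averaging over the pairs completes the proof. □

### 4.2 Spikes under the posterior

A *block* is an interval $I=(j,j+1)$ with $j$ an integer and $[j,j+1]\subset[aT,bT]$. Let $\mathscr G$ be the $\sigma$-field generated by $w$ and the values of $Z$ at the integers. Given $\mathscr G$, the paths in different blocks are independent, with laws (3.1).

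By a *spike of height $x$* we mean a function $g=\pm x1_J$. Here $J$ is a set of consecutive grid points in the middle third of a block $I$, with measure $u\in[x^{-2},x^{-1}]$. Note that $\|g\|=x\sqrt u\ge1$. Given a constant $C_0$, let $A(g)$ be the event that

- $\|Z-g\|_I\le C_0$,
- $|Z-g|\le x/2$ on $J$,
- $|Z|<x/2$ at all points of $I$ at distance more than $2x^{-2}$ from $J$.

**Theorem 4.4.** *For every $\zeta>0$ there are constants $C_0,C_1,x_0$ such that for each spike $g$ of height $x\in[x_0,\delta^{-1/2}]$, with probability at least $1-\zeta$,*

$$\mathbb P(A(g)\mid\mathscr G)\ge x^{-p^*}\exp\big(-\tfrac12\|g\|^2-C_1\|g\|\big).\tag{4.2}$$

*Proof.* By Lemma 4.5, we can fix $M$ such that the block is $M$-regular, in the sense defined below, with probability at least $1-\zeta/2$. Take $C_0$ and $x_0$ from Lemma 4.6. Let $\bar Z_{y,z}$ be the mean path under $Q_{y,z}(\cdot\mid A(g))$.

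On a regular block with end values $y,z$, formula (3.1), Lemma 4.6 and Jensen's inequality give

$$\mathbb P(A(g)\mid\mathscr G)\ge\frac{c\,x^{-p^*}}{\|g\|}\exp\Big(\langle\bar Z_{y,z},w\rangle_I-\tfrac12(\|g\|+C_0)^2\Big).$$

For fixed $y,z$, the inner product is centered Gaussian with standard deviation at most $(1+C_0)\|g\|$. By (4.3), we can choose $C$ such that, with probability at most $\zeta/2$, the block is regular while this inner product is below $-C\|g\|$ at the actual end values. Since $\|g\|\ge1$, the remaining factors can be absorbed in $C_1$. □

Call a block $I=(j,j+1)$ *$M$-regular* if

1. $|Z(j)|\le M$ and $|Z(j+1)|\le M$,
2. $D_I(Z(j),Z(j+1))\le e^{M^3}$,
3. $D_I\ge e^{-M^3}$ on $[-M,M]^2$.

**Lemma 4.5.** *The probability that a block is not $M$-regular tends to $0$ as $M\to\infty$, uniformly in $n$ and the block. Moreover, for every measurable family $B(y,z)$ of events determined by the noise in $I$,*

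$$\mathbb P\big(I\text{ is }M\text{-regular},\ B(Z(j),Z(j+1))\big)\le e^{2M^3}\sup_{|y|,|z|\le M}\mathbb P(B(y,z)).\tag{4.3}$$

*Proof.* The first condition is covered by Theorem 4.1.

For the second, $\mathbb P(E_M,\ \Lambda_I(Z)>e^{2M})\to0$ by Theorem 3.1. On the other hand, (3.1) gives $\mathbb P(\Lambda_I(Z)\le e^{2M}\mid\mathscr G)\le e^{2M}/D_I$. This is at most $e^{2M-M^3}$ when the second condition fails.

For the third, Jensen's inequality and Lemma 2.1(ii) give $\log D_I(y,z)\ge\langle m_{y,z},w\rangle_I-CM^2$ on $[-M,M]^2$, where $m_{y,z}$ is the mean of the bridge. The inner product is affine in $(y,z)$, so its minimum is attained at one of the four corners. There it is centered Gaussian with variance at most $CM^2$.

Finally, given $w$, the event in (4.3) has probability at most $e^{2M^3}\int1_{B(y,z)}\,d\nu_M$, by conditions 2 and 3. Take expectations and use that $\nu_M$ is independent of the noise in $I$. □

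**Lemma 4.6.** *Fix $M\ge1$. There are $C_0,x_0,c$ such that $Q_{y,z}(A(g))\ge cx^{-p^*}/\|g\|$ for all $|y|,|z|\le M$ and all spikes of height $x\in[x_0,\delta^{-1/2}]$.*

*Proof.* We take $g=x1_J$, the other sign being the same. Let $h=\delta\lceil x^{-2}/\delta\rceil\in[x^{-2},2x^{-2}]$. Let $r$ be one of the $h/\delta$ grid points immediately to the left of $J$, and $r'$ one of the $h/\delta$ grid points immediately to its right. Consider the event that

$$|Z|\le C'\text{ on }[j,r]\cup[r',j+1],\qquad|Z(r)|,|Z(r')|\le1,\qquad|Z-x|\le\tfrac12u^{-1/2}\text{ on }(r,r').$$

We have $u^{-1/2}\le x$. So for $x>2C'$ these events are disjoint for different pairs $(r,r')$. They are contained in $A(g)$ if $C_0^2\ge C'^2+10$.

By Lemma 2.1(i) and (2.3), we can choose $C'=C'(M)$ such that each of the two outer bridges stays in $[-C',C']$ with probability at least $1/2$. By (2.2), the outer pieces and the normalization $1/q_{j,j+1}$ then contribute at least a constant to the probability of the event. Each of the two single steps, up and down, has density at least $c\delta x^{-1-\alpha}$.

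Let $Z(r+\delta)$ range over the interval with center $x$ and length $u^{-1/2}/2$. Since $u^{-1/2}\ge\sqrt x$, (2.3) shows that the free chain then moves by less than $u^{-1/2}/4$ up to time $r'-\delta$ with probability at least $1/2$. So each event has probability at least $c\delta^2x^{-2-2\alpha}u^{-1/2}$. Summing over the $(h/\delta)^2$ pairs gives $cx^{-6-2\alpha}u^{-1/2}=cx^{-p^*}/\|g\|$. □

### 4.3 Asymptotic $L^p$-credible regions

We can now determine the size of the posterior in all $L^p$-norms. Recall the exponent $\gamma(p)$ from (1.1).

**Theorem 4.7.** *Let $1\le p\le\infty$.*

(i) *Both $\|\theta-\theta_0\|_p$ and $\|\theta-\hat\theta\|_p$ equal $n^{-\gamma(p)+o_P(1)}$. For $p<p^*$ they are $O_P(n^{-1/(2+\alpha)})$.*

(ii) *For every estimator $\tilde\theta$ we have $\|\theta-\tilde\theta\|_p\ge n^{-\gamma(p)-o_P(1)}$. Moreover, $n^{1/(2+\alpha)}\|\theta-\tilde\theta\|_p$ is bounded away from zero in probability, and tends to infinity in probability if $p\ge p^*$.*

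*Proof.* In rescaled units the rate $n^{-\gamma(p)}$ becomes $T^{\chi(p)}$, with

$$\chi(p)=\frac{(1-p^*/p)_+}{2\alpha+3}.$$

*Upper bounds.* By Theorem 4.1, $\mathbb E\|Z\|_q\le C$ for $1\le q<p^*$. Covering $[aT,bT]$ by unit intervals, we also get $\mathbb E\|Z\|_\infty\le CT^{1/q}$ for $1\le q<2\alpha+3$. By Jensen's inequality the same bounds hold for $\hat Z$, and hence for $Z-\hat Z$. For $p\ge p^*$, use $\|h\|_p\le\|h\|_q^{q/p}\|h\|_\infty^{1-q/p}$ and let $q\uparrow p^*$. This proves the upper bounds in (i), and the same bounds for $\hat\theta-\theta_0$.

*Lower bounds.* It suffices to prove (ii), since $\tilde\theta=\theta_0$ is allowed. Let $\tilde Z$ be the rescaled version of $\tilde\theta-\theta_0$. Fix $\zeta>0$ and $0<\kappa<1/(2\alpha+3)$, and note that $T^\kappa\le\delta^{-1/2}$. Let $N_x$ be the measure of the set

$$\{s\in[aT,bT]:\ x/2\le|Z(s)|\le3x/2,\ |Z(s)-\tilde Z(s)|\ge x/2\}.$$

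We claim that, uniformly in $x\in[x_0,T^\kappa]$ and for large $n$,

$$\mathbb P(N_x\ge cTx^{-p^*})\ge1-5\zeta.\tag{4.4}$$

In the middle third of every block choose $\lfloor x^2/20\rfloor$ intervals $J$ of measure $\delta\lceil x^{-2}/\delta\rceil$, at mutual distances larger than $2x^{-2}$. For each, put $g=x1_J$ if $\tilde Z\le0$ on at least half of $J$, and $g=-x1_J$ otherwise. This choice is $\mathscr G$-measurable. Within a block the events $A(g)$ are disjoint, and each one that occurs contributes at least $x^{-2}/2$ to $N_x$.

By Theorem 4.4 and Markov's inequality, with probability at least $1-4\zeta$ the bound (4.2) holds for both signs for at least half of all the intervals $J$. Here $\|g\|^2\le2$. So on that event, the number of blocks in which some $A(g)$ occurs has conditional mean at least

$$cTx^{2-p^*}\ge cT^{1-\kappa(2\alpha+3)}\to\infty.$$

Given $\mathscr G$, this number is a sum of independent indicators. Chebyshev's inequality now gives (4.4).

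On the event in (4.4) we have $\|Z-\tilde Z\|_p\ge cx^{1-p^*/p}$, also for $p=\infty$. The choice $x=x_0$ shows that the norm is bounded away from zero in probability. The choice $x=T^\kappa$, with $\kappa\uparrow1/(2\alpha+3)$, gives the exponent $\chi(p)$ for $p>p^*$.

Finally, consider all heights $x=4^lx_0\le T^\kappa$. The sets measured by the corresponding $N_x$ are disjoint. With probability at least $1-10\zeta$, the event in (4.4) occurs for at least half of these heights. Then $\|Z-\tilde Z\|_{p^*}^{p^*}\ge c\log T$. As $\|\cdot\|_p$ increases with $p$, this proves divergence for all $p\ge p^*$. □

In particular, a credible band of constant width and fixed positive level has width at least $n^{-\gamma(\infty)-o_P(1)}$, whatever its center, where

$$\gamma(\infty)=\frac{\alpha+3}{(\alpha+2)(2\alpha+3)}.$$

Below the critical exponent, the annuli of the Brownian case persist.

**Theorem 4.8.** *Let $1\le p<p^*$ and $\rho_n=(\mathbb E\|\theta-\hat\theta\|_p^p)^{1/p}$. Then $\rho_n\asymp n^{-1/(2+\alpha)}$, and for every $\eta>0$,*

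$$\Pi\big((1-\eta)\rho_n\le\|\theta-\hat\theta\|_p\le(1+\eta)\rho_n\mid X_1,\dots,X_n\big)\to1$$

*in probability.*

*Proof.* The order of $\rho_n$ follows from Theorems 4.1 and 4.7(ii). It remains to show that $\|Z-\hat Z\|_p^p$ minus its expectation tends to zero in probability.

By Theorem 4.1, the variables $Z(r)-\hat Z(r)$ have uniformly bounded moments of some order larger than $p$. So it suffices to fix $B$ and prove that the average over $r\in[aT,bT]$ of

$$\varphi_r=\big(|Z(r)-\hat Z(r)|\wedge B\big)^p$$

has variance tending to zero. We use Lemma 4.9 twice.

First take $w'=w$, and let $\varphi_r'$ be defined from $Z'$. For $r'$ outside the window around $r$,

$$\operatorname{Cov}(\varphi_r,\varphi_{r'}\mid w)=\mathbb E\big[(\varphi_r-\varphi_r')\varphi_{r'}1_{\mathcal C^c}\mid w\big].$$

The expected absolute value of this is at most $C\omega(N)$.

Next let $w'$ be obtained from $w$ by independent resampling outside the window. Then

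$$\hat Z_w(r)-\hat Z_{w'}(r)=\mathbb E\big[(Z(r)-Z'(r))1_{\mathcal C^c}\mid w,w'\big],$$

which has $L^1$-norm at most $C\sqrt{\omega(N)}$ by the Cauchy–Schwarz inequality. The two posterior laws of $Z(r)$ are within total variation distance $\mathbb P(\mathcal C^c\mid w,w')$. The function $(|\cdot|\wedge B)^p$ is bounded and Lipschitz. It follows that $\mathbb E[\varphi_r\mid w]$ is within $C\sqrt{\omega(N)}$ in $L^1$ of its conditional expectation given the noise in the window.

Disjoint windows carry independent noise. Combining the two steps, $|\operatorname{Cov}(\varphi_r,\varphi_{r'})|\le C\sqrt{\omega(N)}$ whenever the windows around $r$ and $r'$ are disjoint and lie in $[aT,bT]$. Let $n\to\infty$ and then $N\to\infty$. □

**Lemma 4.9.** *There are numbers $\omega(N)\in[0,1]$, independent of $n$ and tending to $0$ as $N\to\infty$, with the following property. Let $w,w'$ be two copies of the noise that agree on a window $[r-N,r+N]\subset[aT,bT]$. Given $(w,w')$, let $Z,Z'$ be independent draws from the corresponding posteriors.*

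*Then, on an enlarged probability space, there is an event $\mathcal C$ with $\mathbb P(\mathcal C^c)\le\omega(N)$ such that $Z(r)$ and $Z'(r)$ are exchangeable given $\mathcal C$, $(w,w')$ and the paths outside the window.*

*Proof.* The posterior density of the values of $Z$ at the integers is a product of one-site factors and of kernels

$$k_j(y,z)=q_{j,j+1}(z-y)\,D_{(j,j+1)}(y,z).$$

Fix $M$. If a block satisfies the third regularity condition, then $k_j\ge\lambda$ on $[-M,M]^2$ for a constant $\lambda=\lambda(M)>0$. If it also satisfies the first condition, we *mark* it with probability $\lambda/k_j(Z(j),Z(j+1))$. This is done independently for all blocks and both paths. A regular block is marked with probability at least some $\pi=\pi(M)>0$.

Let $\mathcal C$ be the event that both $[r-N,r]$ and $[r,r+N]$ contain a block that is marked for both paths. Each side contains at least $N-1$ blocks. Let $\zeta_M$ bound the probability that a block is not regular. By Markov's inequality, at least half of the blocks on a given side are regular for both paths, except with probability $4\zeta_M$. Hence

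$$\mathbb P(\mathcal C^c)\le8\zeta_M+2(1-\pi^2)^{(N-1)/2}.$$

By Lemma 4.5, the infimum of this bound over $M$ tends to $0$ as $N\to\infty$. We choose $M=M(N)$ accordingly.

On $\mathcal C$, take the nearest commonly marked block on each side of $r$, and integrate out the paths inside these two blocks. Exchange the parts of $Z$ and $Z'$ between them, together with their marks. This map is an involution, since it does not change which blocks are commonly marked.

In the joint density of path and marks, a marked block contributes the factor $\lambda1_{|y|\le M}1_{|z|\le M}$, which the exchange leaves unchanged. All factors between the two blocks are the same functions for $w$ and $w'$. So the exchange preserves the conditional law given $(w,w')$. It swaps $Z(r)$ and $Z'(r)$ and fixes everything outside the window. □

### 4.4 Asymptotic behaviour of the posterior mean

One might hope that the spikes disappear when the posterior is averaged. They do not, because the noise occasionally resembles a spike closely enough to move the posterior mean.

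**Theorem 4.10.** *For $1\le p\le\infty$ we have $\|\hat\theta-\theta_0\|_p=n^{-\gamma(p)+o_P(1)}$. For $p<p^*$ this norm is $O_P(n^{-1/(2+\alpha)})$.*

*Proof.* The upper bounds were obtained in the proof of Theorem 4.7. For the lower bound fix $\zeta,\eta,\kappa>0$ with $\kappa(2\alpha+3+\eta)<1$, and put $x=T^\kappa$. Since $\delta x^2\le1$, there is a multiple $u$ of $\delta$ with

$$0\le x^2u-2(p^*+\eta)\log x\le1.$$

Choose a number of order $T/u$ of spikes $g=x1_J$, with disjoint supports of measure $u$. Say that $g$ is *detected at $w$* if $\langle\hat Z_w,g\rangle\ge(\eta/2)\log x$.

*Detection under shifted noise.* For one such $g$, put $\psi(h)=\log\mathbb E[e^{h\langle Z,g\rangle}\mid w]$. Replacing $w$ by $w+hg$ tilts the posterior by $e^{h\langle Z,g\rangle}$, so

$$\psi'(h)=\langle\hat Z_{w+hg},g\rangle.$$

Since $\psi$ is convex, detection is preserved when a positive multiple of $g$ is added to the noise.

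By Theorem 4.4 and Markov's inequality, with probability at least $1-2\zeta$ the posterior probability $\mathbb P(A(g)\mid w)$ is at least half the right side of (4.2). On $A(g)$ we have $\langle Z,g\rangle\ge\|g\|^2-C_0\|g\|$. As $\psi(0)=0$ and $\|g\|^2=x^2u$, we then get, for large $n$,

$$\psi'(1)\ge\psi(1)\ge\tfrac12\|g\|^2-p^*\log x-C\|g\|\ge\tfrac\eta2\log x.$$

So $g$ is detected at $w+g$ with probability at least $1-2\zeta$.

*Detection under the actual noise.* Let $w^\perp$ be the component of $w$ orthogonal to $g$. It is independent of $\langle w,g\rangle$. If $g$ is not detected at $w^\perp+g$ and $\langle w,g\rangle\le0$, then it is not detected at $w+g$. Hence $g$ is detected at $w^\perp+g$ with probability at least $1-4\zeta$.

On the event $F_g=\{\langle w,g\rangle\ge\|g\|^2\}$, detection at $w^\perp+g$ implies detection at $w$. Therefore

$$\mathbb P(g\text{ is not detected at }w\mid F_g)\le4\zeta.\tag{4.5}$$

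*Counting.* The events $F_g$ are independent, each with probability $x^{-p^*-\eta+o(1)}$. Their expected number is

$$\mu_n=Tx^{-(2\alpha+3)-\eta+o(1)}\to\infty.$$

So at least $3\mu_n/4$ of them occur, with probability tending to one. By (4.5) and Markov's inequality, at least $\mu_n/2$ spikes are detected at $w$, with probability at least $1-16\zeta-o(1)$.

On the support of a detected spike, the average of $\hat Z$ is $x\langle\hat Z,g\rangle/\|g\|^2\ge cx$. Thus $\|\hat Z\|_\infty\ge cx$, and for finite $p$,

$$\|\hat Z\|_p^p\ge c\,\mu_nux^p/T=x^{p-p^*-\eta+o(1)}.$$

For $p>p^*$ let $\eta\downarrow0$ and $\kappa\uparrow1/(2\alpha+3)$. For $p\le p^*$ let $\kappa\downarrow0$. Since $\zeta$ was arbitrary, $\|\hat Z\|_p\ge T^{\chi(p)-o_P(1)}$ in both cases. □

As $\alpha\uparrow2$, the critical exponent tends to $9$ and $\gamma(\infty)$ tends to $5/28$. Brownian motion itself has no finite critical exponent, so its behaviour is not the limit of that of the other stable priors. There is no conflict, because the constant in the lower bound of (2.1) degenerates as $\alpha\uparrow2$.

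The results above do not determine the subpolynomial factors in the rates for $p\ge p^*$, nor whether $n^{1/(2+\alpha)}\rho_n$ converges.

## References

Agapiou, S. and Castillo, I. (2024). Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.* **52**, 1433–1459.

Blumenthal, R. M. and Getoor, R. K. (1960). Some theorems on stable processes. *Trans. Amer. Math. Soc.* **95**, 263–273.

Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Ann. Statist.* **42**, 2058–2091.

Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.* **49**, 3482–3509.

Chada, N. K., Lasanen, S. and Roininen, L. (2019). Posterior convergence analysis of α-stable sheets. Preprint, arXiv:1907.03086.

Ghosal, S., Ghosh, J. K. and Van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

Kaleta, K. and Kulczycki, T. (2010). Intrinsic ultracontractivity for Schrödinger operators based on fractional Laplacians. *Potential Anal.* **33**, 313–339.

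Kaleta, K. and Lőrinczi, J. (2012). Fractional $P(\phi)_1$-processes and Gibbs measures. *Stochastic Process. Appl.* **122**, 3580–3617.

Markkanen, M., Roininen, L., Huttunen, J. M. J. and Lasanen, S. (2019). Cauchy difference priors for edge-preserving Bayesian inversion. *J. Inverse Ill-Posed Probl.* **27**, 225–240.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43**, 309–318.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

Sullivan, T. J. (2017). Well-posed Bayesian inverse problems and heavy-tailed stable quasi-Banach space priors. *Inverse Probl. Imaging* **11**, 857–874.

Unser, M. and Tafti, P. D. (2014). *An introduction to sparse stochastic processes*. Cambridge University Press, Cambridge.

Van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* **152**, 161–166.

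Van Zanten, J. H. (2010). On Brownian motion as a prior for nonparametric regression. Revised version, February 4, 2010.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. Preprint, arXiv:1708.04753.
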